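# Over-Provisioning for Online In-Band Network Telemetry: Tight Bounds against Fixed Covers

Claude

*Autonomous unpublished manuscript*

***Abstract*—In-Band Network Telemetry (INT) for federated learning runs on two time scales. Processing capacity is reserved per flow for a whole interval, and flows that cover all switches are selected in every slot. Jin et al. obtain sublinear capacity violation when every slot is feasible on its own with a margin. We assume only that some fixed fractional cover would have fitted the reservation in hindsight. For bounded adversarial flow rates, we determine the worst-case factor by which the reservation must be enlarged to keep the violation sublinear. Let each flow pass at most $\ell$ switches and each switch carry at most $\Delta$ flows. For fractional decisions the factor is $(1+o(1))\,\ell(1-\Delta^{-1/\ell})$ as $\Delta\to\infty$, uniformly in $\ell$. With $\Delta$ unrestricted it is exactly $\ell$, also for binary decisions, and it is exactly 5 over three-tier fat trees of unrestricted radix. For binary decisions and $\ell\le\sqrt\Delta$ it is $\Theta(\ln\Delta\cdot\ln(1+\ell/\ln\Delta))$. On lines whose flows are pairwise nested or disjoint it is $\Theta(\ln\ln\Delta)$. Our algorithms run in polynomial time, and our lower bounds hold for all randomized online algorithms.**

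***Index Terms*—In-Band Network Telemetry, Online Provisioning, Long-Term Constraints, Lower Bounds**

## I. Introduction

INT collects the states of switches through the packets of flows that already cross them [2, 3]. Jin et al. [1] use these data for federated learning. Their controller reserves virtual machines for each flow once per interval. In each slot of the interval, it activates INT on flows that together pass every switch. Their Theorem 1 states that the resulting data exceed the reservation only sublinearly in the interval length.

That guarantee inherits a strong assumption from [4]. Every slot must admit a decision that fits within that slot's equal share of the reservation, with a margin larger than the slot-to-slot variation. A burst can break this assumption even when the reservation is ample for the interval as a whole. Scheduling under such a reservation raises three difficulties.

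First, the right use of a flow depends on its total volume, which is known only at the end. Capacity spent early on a flow may be needed later.

Second, switches share flows. Different switches on one path may need the same flow at different times, and their demands add up.

Third, the loss depends on the topology. A bound in terms of the total number of flows says little about a large data center in which every path has at most five switches.

Earlier results do not resolve these difficulties. For one switch, no additional capacity is needed [5]. For many switches, the best bound we know follows from online learning with vector costs [8]. It is logarithmic in the total number of flows, and the matching lower bound there concerns arbitrary cost matrices.

In this paper, we define the *over-provisioning factor* of a network. It is the least enlargement that permits sublinear violation whenever some fixed fractional cover fits the original reservation.

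We then design three algorithms. Algorithm 1 balances the flows of one switch. Algorithm 2 gives every flow a baseline that all its switches share, and lets each switch top up what is missing. Algorithm 3 exploits nested paths by using each flow heavily during only one period.

Finally, we prove matching lower bounds. Table I lists the results. In particular, the guarantee of [1] cannot be extended to all reservations that are adequate in hindsight. On sufficiently large fat trees, every online algorithm can suffer linear violation with $4.99$ times a reservation that an offline binary schedule meets exactly. Five times that reservation always suffices.

**TABLE I: Worst-Case Over-Provisioning Factors against Fixed Fractional Covers**

| Networks | Decisions | Factor |
|---|---|---|
| At most $\ell$ switches per flow and $\Delta$ flows per switch, $\Delta\to\infty$ | Fractional | $(1+o(1))\,\ell(1-\Delta^{-1/\ell})$ |
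| The same, with $\ell\le\sqrt\Delta$ | Binary | $\Theta(\ln\Delta\cdot\ln(1+\ell/\ln\Delta))$ |
| At most $\ell$ switches per flow, any $\Delta$ | Either | $\ell$ |
| Three-tier fat trees, shortest paths, any radix | Either | $5$ |
| Lines with nested or disjoint flows, $\Delta\to\infty$ | Either | $\Theta(\ln\ln\Delta)$ |

## II. System Model and Problem Formulation

### A. Motivating Example

Arrange 27 flows of unit capacity in 3 rows and 9 columns, with one switch per row and one per column. In the first half of the interval, every flow has volume 2. In the second half, the flows of one random row have a further volume 6.

In hindsight, we can use that row's flows $1/8$ of the time and all other flows $1/2$ of the time. This covers every switch within capacity.

Online, the columns force an average usage of at least $1/3$ in the first half. The chosen row forces an average usage of at least $1/9$ in the second. A random flow of that row therefore has expected load at least $2/3+6/9=4/3$.

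### B. System Settings and Models

**Network:** A network has a set $\mathcal N$ of switches and a set $\mathcal F$ of flows. Switch $i$ carries the nonempty set of flows $\mathcal F_i$, and we write $i\in f$ when $f\in\mathcal F_i$. Each flow passes at most $\ell\ge1$ switches, and $|\mathcal F_i|\le\Delta$, where $\Delta\ge3$. Unless a topology is specified, links are added wherever the flows need them.

**Reservation and Rates:** Consider one interval with slots $k=1,\dots,\tau$. As in [1], flow $f$ has reserved capacity $py_f>0$ and produces $rv_{fk}$ telemetry data in slot $k$ if activated. We normalize:
$$a_{fk}=\frac{rv_{fk}}{py_f},\qquad u_{fk}=\sum_{k'\le k}a_{fk'},\qquad u_{f0}=0.$$
We assume $0\le a_{fk}\le\sigma\triangleq\Lambda/\tau$ for a known constant $\Lambda$. This holds when rates are bounded and reservations are proportional to $\tau$. The input is fixed in advance but otherwise arbitrary.

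**Control Decisions:** A *cover* is a vector $x\in[0,1]^{\mathcal F}$ with $\sum_{f\in\mathcal F_i}x_f\ge1$ for every $i$. In slot $k$, an algorithm chooses a cover $x_k$, fractional or binary, and then observes $a_k$. The *load* of $f$ is
$$L_f=\sum_k x_{fk}a_{fk}.$$
Constraint (2) of [1] is the covering requirement, and Constraint (1) of [1] is $L_f\le1$.

We omit the triggering and aggregation constraints of [1]. They only restrict an algorithm further, so our lower bounds persist under them, but our algorithms do not enforce them.

**Adequacy:** The input is *adequate* if some fixed fractional cover $x$ has $x_fu_{f\tau}\le1$ for all $f$. With $1/0=\infty$, this is equivalent to
$$\sum_{f\in\mathcal F_i}\min\{1,1/u_{f\tau}\}\ge1,\qquad\forall i\in\mathcal N.\tag{1}$$
Since $u_{fk}$ is non-decreasing in $k$, (1) then holds at all earlier slots too.

### C. Problem Formulation and Challenges

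**Over-Provisioning Factor:** Call $\alpha$ *achievable* on a network $G$ if, for every $\Lambda$, some online algorithm satisfies
$$E\big[[\max_fL_f-\alpha]^+\big]\to0\quad\text{as }\tau\to\infty,$$
uniformly over adequate inputs. This means sublinear violation under the reservation $\alpha y$.

Let $\alpha_{\rm fr}(G)\le\alpha_{\rm bin}(G)$ be the infima of the achievable values for fractional and binary decisions. Let $\alpha_{\rm fr}(\ell,\Delta)$ and $\alpha_{\rm bin}(\ell,\Delta)$ be their suprema over networks with these parameters. Our lower bounds all exhibit a flow with large $E[L_f]$, so they also apply to the expected violation used in [1].

**Choice of Benchmark:** No finite factor exists against covers that may change in every slot. Take one switch with two flows, and in each slot give volume $\sigma$ to a random one. The offline load is zero, while some flow has expected online load at least $\Lambda/4$.

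## III. Algorithm Design

**Preliminaries:** For a nonnegative vector $z$, define
$$h_i(z)=\min_q\sum_{f\in\mathcal F_i}q_f^2z_f=\Big(\sum_{f\in\mathcal F_i}1/z_f\Big)^{-1},\tag{2}$$
where $q$ ranges over distributions on $\mathcal F_i$. The equality follows from Cauchy–Schwarz. As a minimum of nonnegative linear functions, $h_i$ is monotone, positively homogeneous, and superadditive. Condition (1) is equivalent to $h_i(u_\tau)\le1$ for all $i$.

### A. Online Learning at a Single Switch

Algorithm 1 distributes one unit of demand over the flows of a switch. Its guarantee is known [5–7], and the use of two learners follows [7]. We give a closed-form version to keep the paper self-contained. The weights $w$ track the most loaded flow, and $q$ tracks the minimizer in (2).

**Algorithm 1** Online Learning at Switch $i$

1. Let $q$ and $w$ be uniform on $\mathcal F_i$, and let $\epsilon=\sqrt{8\ln\Delta/\tau}$.
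2. In slot $k$, output the distribution $\xi^i_k$ with $\xi^i_{fk}\propto q_f^2/w_f$.
3. Receive $z_k\in[0,\sigma]^{\mathcal F_i}$.
4. Set $w_f\leftarrow w_fe^{\epsilon\xi^i_{fk}z_{fk}/\sigma}$ and $q_f\leftarrow q_fe^{-\epsilon q_fz_{fk}/\sigma}$. Normalize both, and return to Step 2.

### B. Shared Baseline with Per-Switch Top-Up

A flow pays separately for the learner of each switch on its path, but it pays only once for a baseline. Algorithm 2 balances the two through a parameter $c\ge0$.

Let $\lambda=1+1/\ln\Delta<2$ and $U=(1+\ln\Delta)\Delta$. For $c>0$, the baseline is
$$b(u)=\min\{1,\lambda c/u\}\ \text{ for }u\le U,\qquad b(u)=0\ \text{ for }u>U.$$
For $0\le s\le1$, the top-up is
$$g(s)=[1-c/s]^+\ \text{ (fractional)},\qquad g(s)=e^{-c/s}\ \text{ (binary)},$$
and $g(s)=1$ for $s>1$. For $c=0$, we set $b\equiv0$ and $g\equiv1$. In every case $g$ is non-decreasing.

**Algorithm 2** Baseline with Top-Up, in slot $k$

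1. Set $b_f=b(u_{f,k-1})$ and $g_{ik}=g(h_i(u_{k-1}))$. Obtain each $\xi^i_k$ from Algorithm 1.
2. *Fractional version:* set $x_{fk}=\min\{1,\ b_f+\sum_{i\in f}g_{ik}\xi^i_{fk}\}$.
3. *Binary version:* activate each $f$ independently with probability $b_f$. Each switch left uncovered then activates a flow drawn from its $\xi^i_k$.
4. Observe $a_k$, and feed $z_k=g_{ik}a_k$ to the learner of switch $i$.

Step 3 is the familiar randomized rounding with alteration [15, 16].

### C. One-Time Opening for Nested Flows

A *nested network* is a line of switches whose flows are intervals that are pairwise nested or disjoint. Write $f'\succeq f$ if the path of $f'$ contains that of $f$, with identical paths put in a fixed order. Every $\mathcal F_i$ is then a chain.

At the start of slot $k$, define the *mass* $\mu_f=\min\{1,1/u_{f,k-1}\}$, and let $M_i=\sum_{f\in\mathcal F_i}\mu_f$. A flow is *fresh* until the algorithm *opens* it, at which time its mass is recorded as $m_f$. With $\beta=1/(2\ln\Delta)$, define
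$$\phi_f=\begin{cases}\mu_f,&f\text{ fresh},\\ \max\{-\mu_f,\ \mu_f-\beta(m_f-\mu_f)\},&f\text{ opened},\end{cases}$$
$$Z_f=\sum_{f'\succeq f}\phi_{f'}-(1+\beta)\min_{i\in f}(M_i-1).$$
An opened flow is *spent* if $\phi_f=-\mu_f$, that is, if $\mu_f\le m_f/(4\ln\Delta+1)$. Otherwise it is *active*.

Under (1), switch $i$ can lose at most $M_i-1$ further mass. A flow is opened only when the flows containing it can absorb the worst loss that is still possible.

**Algorithm 3** One-Time Opening, in slot $k$

1. Open every fresh flow with $Z_f\ge0$.
2. Set $x_{fk}=\min\{1,\ b(u_{f,k-1})+8\mu_f\mathbf 1[f\text{ active}]\}$, where $b$ uses $c=1/\ln\Delta$.
3. Draw $\omega$ uniformly from $[0,1)$. Run INT on $f$ if $\sum_{f'\succ f}x_{f'k}\le\omega<\sum_{f'\succeq f}x_{f'k}$.

Step 3 is systematic sampling [19]. If some $M_i$ falls below 1, the input is inadequate and any cover may be used.

## IV. Performance Analysis

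**Preliminaries:** Let $G_1,\dots,G_J$ be networks with flow sets $A_1,\dots,A_J$. Their *product* has flow set $A_1\times\dots\times A_J$. For every $j$ and every fixing of the other $J-1$ coordinates, it places a copy of the switches of $G_j$ on the resulting copy of $A_j$. These switches have *type* $j$. If each $G_j$ is a single switch, we call the product a *grid*.

**Analysis Overview:** Lemmas 1 and 2 give the general upper bounds, and Lemma 3 gives the general lower bounds. Theorems 1–3 combine them. Theorems 4 and 5 settle nested networks by separate arguments.

**Lemma 1.** *Algorithm 1 ensures* $\max_f\sum_k\xi^i_{fk}z_{fk}\le h_i(\sum_kz_k)+3\sigma\sqrt{\tau\ln\Delta/2}$.

*Proof.* See Section IV-A. □

**Lemma 2.** *Each version of Algorithm 2 always outputs a cover, and it achieves the factor*
$$\int_0^\infty b(u)\,du+\ell\int_0^1g(s)\,ds.$$

*Proof.* See Section IV-B. □

**Lemma 3.** *Let $1=n_0<n_1<\dots<n_J$. Suppose that every switch of $G_j$ carries exactly $n_j$ flows, and that every fractional (respectively, binary) cover of $G_j$ has total weight at least $\kappa_j|A_j|$. Then the fractional (respectively, binary) factor of the product is at least*
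$$\sum_{j=1}^J\kappa_j(n_j-n_{j-1}).$$
*This holds even if $a_k$ is revealed before $x_k$ is chosen.*

*Proof.* See Section IV-C. □

**Theorem 1.** *With $\Gamma=\ell(1-\Delta^{-1/\ell})$,*
$$\Gamma-\Delta^{-1/\ell}\ \le\ \alpha_{\rm fr}(\ell,\Delta)\ \le\ \min\{\ell,\ \Gamma+2\ln\ln\Delta+3\}.$$
*Hence $\alpha_{\rm fr}(\ell,\Delta)/\Gamma\to1$ as $\Delta\to\infty$, uniformly in $\ell$.*

*Proof.* See Section IV-D. □

**Theorem 2.** *We have $\sup_\Delta\alpha_{\rm fr}(\ell,\Delta)=\sup_\Delta\alpha_{\rm bin}(\ell,\Delta)=\ell$. Over three-tier fat trees of all radices, with flows on shortest paths between edge switches, both factors have supremum 5. The lower bounds hold on inputs that admit a binary offline schedule with all loads at most 1.*

*Proof.* See Section IV-E. □

**Theorem 3.** *We have $\alpha_{\rm bin}(\ell,\Delta)=O(\ln\Delta\cdot\ln(1+\ell/\ln\Delta))$. For $\ell\le\sqrt\Delta$, this is tight up to an absolute constant.*

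*Proof.* See Section IV-F. □

**Theorem 4.** *Every nested network has $\alpha_{\rm bin}\le8\ln(4\ln\Delta+1)+14$.*

*Proof.* See Section IV-G. □

**Theorem 5.** *For all sufficiently large $\Delta$, some nested network with at most $\Delta$ flows per switch has $\alpha_{\rm fr}=\Omega(\ln\ln\Delta)$.*

*Proof.* See Section IV-H. □

### A. Proof of Lemma 1

We use the standard bound for exponential weights [14, Theorem 2.2]. With at most $\Delta$ experts, losses or gains in $[0,\rho]$, and learning rate $\epsilon/\rho$, the regret on every sequence is at most $\rho\sqrt{\tau\ln\Delta/2}$.

Put $R=\sigma\sqrt{\tau\ln\Delta/2}$ and drop the index $i$. By Cauchy–Schwarz, $\sum_fq_{fk}^2/w_{fk}\ge1$. Hence $w_{fk}\xi_{fk}\le q_{fk}^2$.

The weights $w$ see the gains $\xi_{fk}z_{fk}\in[0,\sigma]$, so
$$\max_f\sum_k\xi_{fk}z_{fk}\le\sum_{k,f}w_{fk}\xi_{fk}z_{fk}+R\le\sum_{k,f}q_{fk}^2z_{fk}+R.$$
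The weights $q$ see the losses $2q_{fk}z_{fk}\in[0,2\sigma]$. For every fixed distribution $q^*$, convexity gives
$$\sum_{k,f}\big(q_{fk}^2-(q_f^*)^2\big)z_{fk}\le\sum_{k,f}2q_{fk}z_{fk}(q_{fk}-q^*_f)\le2R.$$
Taking $q^*$ to be the minimizer in (2) for $\sum_kz_k$ completes the proof. □

### B. Proof of Lemma 2

*Covering.* Fix a switch $i$ and a slot $k$, and let $s=h_i(u_{k-1})$. If $c=0$ or $s>1$, then $g_{ik}=1$. If some $f\in\mathcal F_i$ has $b_f=1$, the baseline alone covers $i$. In the remaining case $0<s\le1$, and
$$\sum_{f\in\mathcal F_i}b_f\ \ge\ \lambda c\Big(\frac1s-\frac\Delta U\Big)\ \ge\ \frac{\lambda c}{s}\Big(1-\frac\Delta U\Big)=\frac cs.\tag{3}$$
Thus the fractional decision is a cover.

The binary decision is a cover by construction. By (3), its baseline misses switch $i$ with probability $\prod_{f\in\mathcal F_i}(1-b_f)\le g_{ik}$. In both versions, therefore,
$$E[x_{fk}]\le b(u_{f,k-1})+\sum_{i\in f}g_{ik}\xi^i_{fk}.$$

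*Baseline load.* For any non-increasing $\psi\ge0$,
$$\sum_k\psi(u_{f,k-1})a_{fk}\le\sigma\psi(0)+\sum_k\psi(u_{fk})a_{fk}\le\sigma\psi(0)+\int_0^\infty\psi.\tag{4}$$
We apply this with $\psi=b$.

*Top-up load.* Fix $i$, and write $g_k=g_{ik}$ and $H_k=h_i(u_k)$, so that $H_0=0$. Summation by parts gives
$$g_\tau u_\tau=\sum_kg_ka_k+\sum_{k<\tau}(g_{k+1}-g_k)u_k.$$
All coefficients are nonnegative. Superadditivity and homogeneity of $h_i$ then yield
$$h_i\Big(\sum_kg_ka_k\Big)\le g_\tau H_\tau-\sum_{k<\tau}(g_{k+1}-g_k)H_k=\sum_kg(H_{k-1})(H_k-H_{k-1})\le\int_0^1g.$$
The last step uses $H_\tau\le1$ and the monotonicity of $g$. Applying Lemma 1 at the at most $\ell$ switches of $f$, we get
$$E[L_f]\le\int_0^\infty b+\ell\int_0^1g+\sigma+3\ell\sigma\sqrt{\tau\ln\Delta/2}.$$

*Concentration.* The state of the algorithm depends only on the rates, so decisions in different slots are independent. Hoeffding's lemma gives
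$$E\big[\max_f[L_f-E L_f]^+\big]\le\sigma\sqrt{\tau\ln(|\mathcal F|+1)/2}.\tag{5}$$
Since $\sigma=\Lambda/\tau$, all error terms are $O(\tau^{-1/2})$. □

### C. Proof of Lemma 3

We shrink the set of busy flows at random, as in the classical lower bound for online assignment [17]. Here the switches that force the load grow from phase to phase.

Choose a target flow $f^*$ uniformly at random. Let $S_j$ consist of the flows that agree with $f^*$ in the first $j-1$ coordinates, so that $S_1=\mathcal F$ and $S_{J+1}=\{f^*\}$. Take $\tau$ divisible by $J$, and split the interval into $J$ equal phases. In phase $j$, each flow of $S_j$ receives total volume $n_j-n_{j-1}$ at a constant rate, and all other flows are idle. The value $\Lambda=Jn_J$ suffices.

*Adequacy.* At a switch of type $j$, at most one flow agrees with $f^*$ in coordinate $j$. At least $n_j-1$ of its flows thus lie outside $S_{j+1}$ and have total volume at most $n_j-1$. This gives (1).

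*Load.* The rates in phases $1,\dots,j$ depend only on the first $j-1$ coordinates of $f^*$. Given these coordinates and the algorithm's randomness, the decisions in phase $j$ are fixed and $f^*$ is uniform on $S_j$.

The set $S_j$ is a disjoint union of copies of $A_j$, and each decision restricts to a cover of $G_j$ on each copy. Hence $E[x_{f^*k}]\ge\kappa_j$ throughout phase $j$, and
$$E[L_{f^*}]\ge\sum_j\kappa_j(n_j-n_{j-1}).$$
Some fixed target attains at least this average. □

### D. Proof of Theorem 1

*Lower bound.* For a grid we can take $\kappa_j=1/n_j$. Put $\rho_j=\Delta^{j/\ell}$ and $n_j=\lfloor\rho_j\rfloor$ for $0\le j\le\ell$. Repeated values are dropped from the grid, and they contribute zero below.

Let $e_j=\rho_j-n_j\in[0,1)$, so that $e_0=e_\ell=0$. Lemma 3 gives the lower bound
$$\sum_{j=1}^\ell\frac{n_j-n_{j-1}}{n_j}\ \ge\ \sum_{j=1}^\ell\frac{n_j-n_{j-1}}{\rho_j}=\Gamma-\sum_{j=1}^{\ell-1}e_j\Big(\frac1{\rho_j}-\frac1{\rho_{j+1}}\Big)\ \ge\ \Gamma-\frac1{\rho_1}.$$

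*Upper bound.* Lemma 2 with $c=0$ gives $\ell$. For $0<\lambda c\le U$, the identity $U/\lambda=\Delta\ln\Delta$ gives
$$\int_0^\infty b=\lambda c\,\big(1+\ln\Delta+\ln\ln\Delta+\ln(1/c)\big).\tag{6}$$
Take $c=\Delta^{-1/\ell}$. We have $\lambda\ln\Delta=\ln\Delta+1$ and $c(1+\ln(1/c))\le1$, so (6) is at most $c\ln\Delta+2\ln\ln\Delta+3$. Moreover,
$$\ell\int_0^1[1-c/s]^+ds=\ell(1-c+c\ln c)=\Gamma-c\ln\Delta.$$
Adding the two terms proves the bound.

*Uniformity.* If $\ell\le\sqrt{\ln\Delta}$, then $\Delta^{-1/\ell}\to0$ and $\Gamma/\ell\to1$. Otherwise $\Gamma\ge(1-o(1))\sqrt{\ln\Delta}$, because $\Gamma$ increases with $\ell$. Both additive errors are then $o(\Gamma)$. □

### E. Proof of Theorem 2

The binary version of Algorithm 2 with $c=0$ achieves $\ell$. For an integer $B\ge2$, the grid with $J=\ell$ and $n_j=B^j$ forces $\ell(1-1/B)$. Letting $B\to\infty$ proves the first claim.

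*Offline schedule.* Let $A_j=\{1,\dots,n_j\}$, and label $A_j\setminus\{f^*_j\}$ bijectively by the residues modulo $n_j-1$. In slot $k$, activate $f\in S_j\setminus S_{j+1}$ exactly when
$$\mathrm{label}(f_j)+\sum_{j'>j}f_{j'}\equiv k\pmod{n_j-1}.$$
Consider a switch of type $j'$. If it lies inside $S_{j'}$, its flows take every label, so one of them is activated. Otherwise it lies inside $S_j\setminus S_{j+1}$ for some $j<j'$. Its free coordinate takes $n_{j'}\ge n_j-1$ consecutive values, so again one flow is activated.

Choose the phase length divisible by every $n_j-1$. A flow of $S_j\setminus S_{j+1}$ is then used in a $1/(n_j-1)$ fraction of each phase and has load exactly 1. The target has load 0.

*Fat trees.* A fat tree has edge switches $\mathsf e(P,s)$ and aggregation switches $\mathsf a(P,t)$ in each pod $P$, and core switches $\mathsf c(t,t')$. Within a pod, every edge switch is linked to every aggregation switch. The core switch $\mathsf c(t,t')$ is linked to $\mathsf a(P,t)$ for all $P$. Shortest paths between edge switches have at most five switches, so the factor is at most 5.

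For the lower bound we embed the five-dimensional grid, using tuples as indices. Take distinct source pods $P=P(f_3,f_4,f_5)$ and, disjoint from them, distinct destination pods $Q=Q(f_1,f_2,f_3)$. With $t=(f_1,f_5)$, route $f$ along
$$\mathsf e(P,f_2)\to\mathsf a(P,t)\to\mathsf c(t,(f_2,f_4))\to\mathsf a(Q,t)\to\mathsf e(Q,f_4).$$
The $j$-th switch of this route encodes exactly the coordinates other than $f_j$. It is therefore a type-$j$ switch of the grid.

It remains to cover the unused switches. Choose the radix large enough to leave two pods, two edge indices, and one aggregation index spare. Then every unused switch lies on a shortest path of unused switches:

- An unused core switch joins the two spare pods.
- An unused aggregation switch joins the two spare edge switches of its pod.
- An unused edge switch reaches another spare edge switch through the spare aggregation switch of its pod.

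Put an idle flow on each such path. This preserves adequacy and the offline schedule, and it adds no flow to any grid switch. The lower bound $5(1-1/B)$ follows. □

The radix needed here grows polynomially with $B$. We make no claim that a small fat tree requires the factor 5.

### F. Proof of Theorem 3

*Upper bound.* If $\ell\le e\ln\Delta$, the factor $\ell$ has the stated order. Otherwise take $c=\ln(\ell/\ln\Delta)\ge1$ in the binary version. Then
$$\int_0^\infty b\le\lambda c\,(1+\ln(\Delta\ln\Delta))=O(c\ln\Delta),\qquad \ell\int_0^1g\le\ell e^{-c}=\ln\Delta.$$

*Lower bound.* If $\ell\le\ln\Delta$, Theorem 1 gives at least $(1-2/e)\ell$, which has the stated order. Otherwise $2\le\ell\le\sqrt\Delta$. Put
$$J=\lfloor\tfrac12\log_2\Delta\rfloor,\qquad d=1+\lfloor\log_2(\ell/J)\rfloor.$$
Then $1\le J<\ell$ and $J=\Theta(\ln\Delta)$.

We use the standard parity instance of set cover [18, Chapter 13]. The network $G_j$ has $2^j$ flows for each nonzero $v\in\mathbb F_2^d$. For each nonzero $z\in\mathbb F_2^d$, it has a switch that carries the flows with $v\cdot z=1$. Thus $n_j=2^{d-1+j}$ and $|A_j|\le2n_j$.

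The vectors of a binary cover must span $\mathbb F_2^d$, since otherwise some nonzero $z$ is orthogonal to all of them. So we may take $\kappa_j=d/(2n_j)$.

In the product, each flow passes $J2^{d-1}\le\ell$ switches, and each switch carries at most $n_J\le\ell\sqrt\Delta\le\Delta$ flows. Since $n_j-n_{j-1}\ge n_j/2$, Lemma 3 gives
$$Jd/4=\Omega\big(\ln\Delta\cdot\ln(1+\ell/\ln\Delta)\big).\qquad\square$$

The benchmark here is fractional. The theorem shows that the integrality gap, of order $d$, and the loss from deciding online, of order $J$, multiply.

### G. Proof of Theorem 4

*Monotonicity.* Suppose that each mass $\mu_{f'}$ drops by $\delta_{f'}\ge0$ between two slots. Then $\phi_{f'}$ drops by at most $(1+\beta)\delta_{f'}$. Every switch of $f$ carries all $f'\succeq f$, so $\min_{i\in f}M_i$ drops by at least $\sum_{f'\succeq f}\delta_{f'}$.

Opening a flow does not change its $\phi$. Hence $Z_f$ never decreases. After Step 1, a flow is therefore opened if and only if $Z_f\ge0$.

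*Covering.* If $M_i>\ln\Delta$, then $h_i(u_{k-1})<c$, and the baseline covers $i$ by (3).

Otherwise, let $\mathcal F_i=\{f_1\succ\dots\succ f_n\}$. Let $P$ and $Q$ be the total masses of its active and spent flows. Put $s_j=\min_{i'\in f_j}(M_{i'}-1)$. By adequacy and nesting,
$$0\le s_1\le\dots\le s_n\le M_i-1.$$
With $Z_j=Z_{f_j}$ and $Z_0=0$, this gives $Z_j\le Z_{j-1}+\phi_{f_j}$.

If $f_j$ is opened, then $Z_j\ge0$, so $[Z_j]^+-[Z_{j-1}]^+\le\phi_{f_j}$. If $f_j$ is fresh, then $Z_j<0$, so the same difference is at most 0. Summing over $j$ gives
$$[Z_n]^+\le P-Q.$$
In particular, $Q\le P$. On the other hand, $\phi_f\ge-\mu_f$ for opened flows, so
$$Z_n\ge M_i-2(P+Q)-(1+\beta)(M_i-1)\ge\tfrac12-2(P+Q).$$
Together these give $3P+Q\ge1/2$, and hence $P\ge1/8$. Step 2 thus produces a cover.

In Step 3, the intervals assigned to $f_1,\dots,f_n$ are consecutive and contain $[0,1)$. So the binary decision is also a cover, and it uses $f$ with probability at most $x_{fk}$.

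*Load.* The second term in Step 2 is at most $\psi(u_{f,k-1})$, where
$$\psi(u)=8\min\{m_f,1/u\}\ \text{ for }u<(4\ln\Delta+1)/m_f,$$
and $\psi=0$ beyond that point. Its integral is $8+8\ln(4\ln\Delta+1)$.

By (6), the baseline has integral $\lambda(1+\ln\Delta+2\ln\ln\Delta)/\ln\Delta\le6$. Inequalities (4) and (5) complete the proof. □

### H. Proof of Theorem 5

Fix $\alpha\ge1$. We build a nested network with factor at least $\alpha$ and $\ln\ln\Delta=O(\alpha)$. Set
$$\theta=e^{8\alpha+2},\qquad\eta=\frac1{4(\theta+1)},\qquad K=\lfloor\alpha/\eta\rfloor+1,$$
$$\eta'=\eta/K,\qquad W=\lceil\theta e^{\alpha/\eta'}\rceil,\qquad D=W^K.$$

*Network.* Take a forest with $D$ roots and $D$ levels, in which every non-leaf node has $D$ children. Every node is a flow. Every node $v$ also has a switch, which carries $v$, the ancestors of $v$, and one private flow.

Listing the switches in preorder makes this a nested network. It has $\Delta=D+1$, and $\ln D=K\ln W=e^{O(\alpha)}$.

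Let $\epsilon_0=\min\{1/(4\Delta),\ \eta'e^{-\alpha/\eta'}\}$ and $\Lambda=1+\alpha|\mathcal F|/\epsilon_0$. Suppose that the factor is below $\alpha$. Then, for some $\tau\ge\Lambda$, an algorithm has $E[L_f]\le\alpha$ for all $f$ on all adequate inputs.

Replacing its decisions by their expectations makes it deterministic. We may therefore construct the input while observing its decisions. Any adequate prefix can be padded with idle slots, so all loads are at most $\alpha$ after every adequate prefix.

*Pushes.* In each slot we *push* one flow, giving it volume $\sigma\le1$, and leave the others idle. Define the *weight* $\nu_f=1/(1+u_f)$ from the current volume $u_f$. Total weight at least 1 at every switch implies (1). We use the following fact:

(∗) A push made when $x_f\ge t\nu_f$ raises $L_f$ by at least $t$ times the increase in $\ln(1+u_f)$.

*The adversary.* We maintain a path from a root, called the *spine*. Each flow on it either is *discarded* or has a *rank*, and ranks do not increase down the spine. Let $R_j$ be the set of spine flows of rank $j$.

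While every $R_j$ has weight below $\theta$, we append a previously unused child of the spine's end (initially, a root) with rank 0. When some $R_j$ reaches weight $\theta$, we *attack* it. We stop when a flow receives rank $K$.

Only the class that has just gained a flow can reach weight $\theta$, and it contains the spine's end. Every class therefore always has weight below $\theta+1$.

An attack takes place at the switch of the spine's end. In each slot, the *anchor* is the shortest bottom segment of $R_j$ with weight at least 1. Its weight is below 2. We push any flow of one of four kinds:

- (a) a discarded spine flow or the private flow, with $x_f\ge1/(4\Delta)$;
- (b) an anchor flow with $x_f\ge\nu_f/8$;
- (c) a flow of $R_j$ outside the anchor with $x_f\ge\eta\nu_f$;
- (d) a spine flow of higher rank with $x_f\ge\eta'\nu_f$.

Such a flow exists. Otherwise each of the four groups would contribute at most $1/4$ to the switch, and the first strictly less.

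The attack ends once the type-(c) pushes of this attack have raised $\ln(1+u_f)$ by at least 1 for some flow $f$. We then give $f$ rank $j+1$, discard the flows of $R_j$ above it, and cut the spine just below it. This empties $R_j$. By (∗), a flow of rank $j$ has load at least $j\eta$.

*Adequacy.* We argue by induction over the slots. Before a push, all loads are at most $\alpha$.

Consider a flow of the attacked class. By (∗), type-(b) pushes have raised its $\ln(1+u_f)$ by at most $8\alpha$. Type-(c) pushes of this attack have raised it by less than 1, and the next push adds at most 1. So $R_j$ retains weight at least $\theta e^{-8\alpha-2}=1$. The anchor thus exists, and the attacked switch satisfies (1).

A switch attacked earlier retains the anchor from the last slot of its attack. That anchor lay below the cut, so it is never pushed again. A switch never attacked has an idle private flow. Hence the input stays adequate.

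*Termination.* Ranked flows are pushed only when $x_f\ge\eta'\nu_f$. By (∗), each has weight at least $e^{-\alpha/\eta'}$. So $R_j$ is attacked at the latest when it has $W$ members.

Flows leave $R_j$ only through an attack on $R_j$. Every $W$ flows that receive rank $j$ therefore produce a flow of rank $j+1$. The process appends at most $W^K=D$ flows before it stops, so the forest is large enough.

Every push raises the total load by at least $\epsilon_0\sigma$. After $\tau$ pushes, the total load would be at least $\epsilon_0\Lambda>\alpha|\mathcal F|$, which is impossible. So the process stops within the interval, with a flow of rank $K$. Its load is at least $K\eta>\alpha$, a contradiction. □

## V. Related Work

We group the closest work into three areas.

### A. Telemetry and Provisioning on Two Time Scales

INT-path [2] plans probe paths, and PINT [3] limits the overhead per packet. Our model comes from Jin et al. [1], who couple flow selection with reserved capacity. Liu, Koksal, and Shi [13] study slow provisioning above a constrained Markov decision process.

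These works do not quantify the capacity needed under adversarial bursts. Our lower bounds do not contradict Theorem 1 of [1]. They show what it costs to remove its per-slot assumption.

### B. Online Learning with Global and Vector Costs

Even-Dar et al. [5] obtained vanishing regret for the maximum load over a simplex, which is our single-switch case. Rakhlin et al. [6] and Liu et al. [7] improved the rate. Mannor et al. [9] showed that the best target in hindsight is unattainable for general vector payoffs. Kesselheim and Singla [8] proved a tight ratio, logarithmic in the dimension, for arbitrary vector costs. With the vertices of the covering polytope as actions, their result gives $\alpha_{\rm fr}=O(\log|\mathcal F|)$.

Theorem 1 removes the dependence on $|\mathcal F|$ and identifies the leading constant. Theorems 4 and 5 show that nesting lowers the worst-case factor exponentially, but not to a constant.

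### C. Long-Term Constraints and Covering

Mannor et al. [10] and Immorlica et al. [11] showed that benchmarks that are feasible only over the whole horizon can preclude vanishing regret. Braverman et al. [12] give near-optimal regret against benchmarks that stay close to a known spending schedule. Offline, Saket and Sviridenko [16] obtain a set cover ratio similar in form to $\Gamma$, with the roles of set size and frequency exchanged.

Our setting provides no spending schedule. The loss in Theorem 1 also comes from missing information alone, since its decisions are fractional.

## VI. Conclusion

We determined how much capacity online INT scheduling needs when a fixed fractional cover fits the reservation in hindsight. For fractional decisions, the worst-case factor moves from the path length $\ell$ to $\ln\Delta$ along the curve $\ell(1-\Delta^{-1/\ell})$. Its supremum over three-tier fat trees is 5, and on nested networks it is $\Theta(\ln\ln\Delta)$.

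Three questions remain open: the additive $O(\ln\ln\Delta)$ gap in Theorem 1, binary decisions for $\ell>\sqrt\Delta$, and arbitrary paths on lines and trees. For the last, our results place the worst-case fractional factor between $\Omega(\ln\ln\Delta)$ and $O(\ln\Delta)$.
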